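\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\halmos}{\hfill$\Box$\medskip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{A short convergence proof for a Jacobi-type Newton method for Nash equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bueno, Haeser and Kolossoski proposed a Newton method for two-player Nash equilibrium problems in which each player must obtain descent against a prediction of the opponent's move. Their main theorem says that the limit of a convergent run is stationary for at least one player, and for both if the step-sizes stay away from zero. Its proof rests on five lemmas and three propositions, which estimate how small a step must be in order to be accepted. We replace these estimates with one short limit argument: as the step-size tends to zero, the Newton system becomes block diagonal and the acceptance tests become strict inequalities. The same argument shows that the method is well defined. It requires no Lipschitz constants, no bound on Taylor remainders and no third derivatives, and it allows a wider range of parameters. We also show by an example that the limit may be stationary for only one player.
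\end{abstract}

\noindent{\bf MSC} 65K05, 90C30, 91A10

\section{Introduction}

In an unconstrained two-player Nash Equilibrium Problem (NEP), the players face the coupled problems
\begin{equation}\label{nep}
\underset{x_1\in\R^{n_1}}{\text{Minimize}}\ f_1(x_1,x_2),
\qquad\qquad
\underset{x_2\in\R^{n_2}}{\text{Minimize}}\ f_2(x_1,x_2).
\end{equation}
Throughout, $f_1$ and $f_2$ are of class $C^2$ on $\R^{n_1+n_2}$, and no convexity is assumed. A point is \emph{stationary for player $i$} if $\nabla_{x_i}f_i$ vanishes there. The equilibrium concept is due to Nash \cite{nash}, and numerical methods are reviewed in \cite{survey}.

Several methods for \eqref{nep} work with a local model of each objective. In the trust-region method of Yuan \cite{yuan}, the model freezes the opponent at the current decision. In competitive gradient descent, due to Sch\"afer and Anandkumar \cite{cgd}, the step is the equilibrium of a regularized bilinear game, which leads to system \eqref{system} below with identity matrices on the diagonal. Bueno, Haeser and Kolossoski \cite{bhk} use general positive definite diagonal blocks, and they backtrack until each player obtains descent against the predicted decision of the other. For recent Newton-type methods for constrained games, see \cite{diao} and \cite{zhang}.

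Our subject is the main convergence theorem of \cite{bhk}, Theorem 4.1 there. What makes it harder than its counterpart in optimization is that the direction, and also the function on which descent is tested, change each time the step-size is halved. The only earlier proof we know is the original one. It bounds the Newton matrix and its inverse, compares the direction with the current and the predicted gradients, and estimates the angle with the latter \cite[Lemmas 3.1--3.5]{bhk}. This gives an acceptance threshold, a minimum of seven terms, which is then made uniform along the iterates by means of third derivatives \cite[Propositions 3.1--3.3]{bhk}.

In this paper we prove the theorem without any threshold. We look at the last rejected step-size, apply the mean value theorem and pass to a limit. This is the classical way of analyzing the rule of Armijo \cite{armijo}; see Bertsekas \cite[Proposition 1.2.1]{bertsekas}. Our contribution is to let the Newton matrices pass to the limit as well. The coupling between the players then disappears, and all the acceptance tests follow from one equation $Hd=-g$ with $H$ positive definite. No result of \cite{bhk} is used.

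Section \ref{sec:alg} recalls the algorithm. Section \ref{sec:wd} contains our only lemma and deduces that every iteration terminates. The theorem is proved in Section \ref{sec:conv}. The examples of Section \ref{sec:ex}, which are not needed for the proof, delimit its hypotheses and its conclusion, and Section \ref{sec:final} closes with some comments.

\medskip
{\bf Notation:} The opponent of player $i$ is $\neg i$, and $(x_i,x_{\neg i})$ stands for the point $x=(x_1,x_2)$. We write $g_i:=\nabla_{x_i}f_i$ and $g:=(g_1,g_2)$. The mixed Hessian $\nabla^2_{x_ix_{\neg i}}f_i$ is the Jacobian of $g_i$ with respect to $x_{\neg i}$. The symbol $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces.

\section{The Descent Newton Algorithm}\label{sec:alg}

The following is Algorithm 1 of \cite{bhk}, written in our notation.

\medskip
\hrule
\smallskip
\noindent{\bf Algorithm 1} (Bueno, Haeser and Kolossoski)
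\smallskip
\hrule
\begin{description}
\item[Step 0.] Fix $x^0\in\R^{n_1+n_2}$, $\alpha\in(0,1)$, $\tau\in(0,1]$ and $\theta,\gamma>0$. Put $k:=0$.
\item[Step 1.] Select symmetric positive definite matrices $H_1^k$ and $H_2^k$. Put $x:=x^k$, $H_i:=H_i^k$ and $t:=1$.
\item[Step 2.] For $i=1,2$, put $M_i:=0$ if $g_i(x)=0$ and $t\le\tau$, and $M_i:=\nabla^2_{x_ix_{\neg i}}f_i(x)$ otherwise.
\item[Step 3.] If the matrix in \eqref{system} is singular, halve $t$ and repeat this step.
\item[Step 4.] Obtain $d=(d_1,d_2)$ from
\begin{equation}\label{system}
\begin{pmatrix} H_1 & tM_1\\ tM_2 & H_2\end{pmatrix}
\begin{pmatrix} d_1\\ d_2\end{pmatrix}
=-\begin{pmatrix} g_1(x)\\ g_2(x)\end{pmatrix}.
\end{equation}
\item[Step 5.] For $i=1,2$, form the predicted gradient $p_i:=g_i(x_i,x_{\neg i}+td_{\neg i})$ and test
\begin{align}
f_i(x+td)&\le f_i(x_i,x_{\neg i}+td_{\neg i})+\alpha t\,p_i^Td_i,\label{armijo}\\
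p_i^Td_i&\le-\theta\|p_i\|\,\|d_i\|,\label{angle}\\
\gamma\|p_i\|\,\|g_i(x)\|&\le\|d_i\|\,\|g_i(x)\|.\label{length}
\end{align}
If any of the six tests fails, halve $t$ and return to Step 2.
\item[Step 6.] Put $t^k:=t$, $d^k:=d$ and $x^{k+1}:=x^k+t^kd^k$. Increase $k$ by one and return to Step 1.
\end{description}
\hrule
\medskip

By a \emph{trial} we mean the data $(x,t,H_1,H_2,M_1,M_2)$ at one execution of Step 3. A trial is \emph{accepted} if its matrix is non-singular and all six tests hold, and it is \emph{rejected} otherwise. The trials of iteration $k$ have $t=1,\frac12,\frac14,\dots,t^k$. In particular, if $t^k<1$, then iteration $k$ contains a rejected trial with $t=2t^k$.

\section{Well Definiteness of the Algorithm}\label{sec:wd}

We use two assumptions, both of which concern only choices made by the user. The first is Assumption 3.1 of \cite{bhk}.

\begin{assump}\label{as:H}
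There are constants $0<\lambda_{min}\le\lambda_{max}$ such that every $H_i^k$ has its spectrum in $[\lambda_{min},\lambda_{max}]$.
\end{assump}

The second is implied by the conditions
\begin{equation}\label{oldpar}
\gamma\le\frac{2}{3\lambda_{max}},\qquad \theta\le\frac{\lambda_{min}}{4\lambda_{max}},
\end{equation}
under which the algorithm is shown to be well defined in \cite{bhk}.

\begin{assump}\label{as:par}
The parameters satisfy $\gamma\lambda_{max}<1$ and $\theta\lambda_{max}<\lambda_{min}$.
\end{assump}

The next lemma describes trials with vanishing step-sizes. The trials may belong to a single iteration or to different ones.

\begin{lemma}\label{lem}
Let Assumptions \ref{as:H} and \ref{as:par} hold, and take a sequence of trials along which $t\to0$ and $x\to x^*$. Then, along a subsequence, the matrix in \eqref{system} is non-singular and \eqref{armijo}--\eqref{length} hold for every $i$ with $g_i(x^*)\neq0$.
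\end{lemma}
{\bf Proof:} By Assumption \ref{as:H}, we may pass to a subsequence on which $H_i\to H_i^*$ for $i=1,2$, where $H_i^*$ is symmetric with spectrum in $[\lambda_{min},\lambda_{max}]$. The mixed Hessians are continuous, so $tM_i\to0$, and the matrix in \eqref{system} tends to the non-singular matrix $\operatorname{diag}(H_1^*,H_2^*)$. Hence it is eventually non-singular and, with $g_i^*:=g_i(x^*)$,
\[
d_i\to d_i^*:=-(H_i^*)^{-1}g_i^*,\qquad td\to0,\qquad p_i\to g_i^*.
\]
Let $g_i^*\ne0$. From $g_i^*=-H_i^*d_i^*$ we get $0<\|g_i^*\|\le\lambda_{max}\|d_i^*\|$, and so, by Assumption \ref{as:par},
\[
(g_i^*)^Td_i^*\le-\lambda_{min}\|d_i^*\|^2<-\theta\|g_i^*\|\,\|d_i^*\|
\qquad\text{and}\qquad
\gamma\|g_i^*\|<\|d_i^*\|.
\]
Since these inequalities are strict, \eqref{angle} and \eqref{length} eventually hold. Finally, the mean value theorem in the variable $x_i$ gives, for each trial, some $\xi\in(0,1)$ such that
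\[
\frac{f_i(x+td)-f_i(x_i,x_{\neg i}+td_{\neg i})}{t}-\alpha p_i^Td_i
=\big[g_i(x_i+\xi td_i,\,x_{\neg i}+td_{\neg i})-\alpha p_i\big]^Td_i .
\]
The right-hand side tends to $(1-\alpha)(g_i^*)^Td_i^*<0$, so \eqref{armijo} eventually holds too.
\halmos

A first consequence is that the algorithm does generate an infinite sequence. This fact is not needed in the proof of the theorem.

\begin{proposition}\label{prop}
Under Assumptions \ref{as:H} and \ref{as:par}, each iteration of Algorithm 1 ends after finitely many trials.
\end{proposition}
{\bf Proof:} Suppose that iteration $k$ rejects all its trials. Then $t\to0$ and the matrix in \eqref{system} tends to $\operatorname{diag}(H_1^k,H_2^k)$. Thus all late trials are non-singular, are entered from Step 2, and have $t\le\tau$. In such a trial, a player with $g_i(x^k)=0$ has $M_i=0$, hence $d_i=0$, and \eqref{armijo}--\eqref{length} hold with equality. Lemma \ref{lem} with $x^*=x^k$ covers the players with $g_i(x^k)\ne0$. So some trial is accepted, a contradiction.
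\halmos

\section{Convergence Analysis}\label{sec:conv}

We now prove Theorem 4.1 of \cite{bhk}, keeping the order of its items.

\begin{theorem}\label{thm}
Let $\{x^k\}$, $\{d^k\}$ and $\{t^k\}$ be produced by Algorithm 1 under Assumption \ref{as:H}, and put $m_k:=\max_{i=1,2}\|\nabla^2_{x_ix_{\neg i}}f_i(x^k)\|$.
\begin{itemize}
\item[i)] If $d^k\to0$ and $m_k$ is bounded along an infinite set $\N'\subset\N$, then $g_1(x^k)\to0$ and $g_2(x^k)\to0$ along $\N'$.
\item[ii)] If Assumption \ref{as:par} holds and $x^k\to x^*$, then $g_1(x^*)=0$ or $g_2(x^*)=0$.
\item[iii)] If $x^k\to x^*$ and $\inf_k t^k>0$, then $g_1(x^*)=0$ and $g_2(x^*)=0$.
\end{itemize}
\end{theorem}
{\bf Proof:} The block diagonal part of the matrix in \eqref{system} has norm at most $\lambda_{max}$. Since $t\le1$, the remaining part has norm at most $m_k$. Therefore
\[
\|g(x^k)\|\le(\lambda_{max}+m_k)\|d^k\|,
\]
which gives (i). If $x^k\to x^*$, then $\{m_k\}$ is bounded and $g(x^k)\to g(x^*)$. Multiplying by $t^k$, we obtain
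\begin{equation}\label{key}
t^k\|g(x^k)\|\le(\lambda_{max}+m_k)\|x^{k+1}-x^k\|\to0,
\end{equation}
which gives (iii).

For (ii), suppose that $g_1(x^*)\neq0$ and $g_2(x^*)\ne0$. Then $t^k\to0$ by \eqref{key}, so every late iteration contains a rejected trial with $x=x^k$ and $t=2t^k$. Along these trials $x\to x^*$ and $t\to0$. By Lemma \ref{lem} one of them is accepted, a contradiction.
\halmos

Let us compare the hypotheses with those of \cite{bhk}. There, items (ii) and (iii) also assume a local Lipschitz condition on $g_i$ and a quadratic bound on its Taylor remainder in $x_{\neg i}$. Continuous third derivatives are assumed in (iii), and they enter the proof of (ii) through \cite[Proposition 3.3]{bhk}. None of these assumptions is made here.

We have also written out two hypotheses that the original statement leaves implicit. Its proof of (i) uses the constant $\lambda_{max}$ of Assumption \ref{as:H}, and its proof of (ii) uses \eqref{oldpar}, again through \cite[Proposition 3.3]{bhk}. Examples \ref{ex:H} and \ref{ex:par} show that these items are false if the matrices, respectively the parameters, are left unrestricted.

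\section{Illustrative Examples}\label{sec:ex}

In all three examples $n_1=n_2=1$ and the objectives are of class $C^\infty$. Observe that if $f_i$ is linear in $x_i$ and $\theta\le1$, then \eqref{armijo} and \eqref{angle} are both equivalent to $p_id_i\le0$. The first example shows that item (i) needs a bound on the matrices.

\begin{example}\label{ex:H}\rm
Let $y_0:=0$ and $y_{k+1}:=y_k+e^{-y_k}$, so that $y_k$ increases to $+\infty$. Choose a smooth function $\varphi$ that equals $1$ near $y_k$ for even $k$ and $0$ near $y_k$ for odd $k$. Take
\[
f_1:=x_1\varphi(x_2),\quad f_2:=e^{-x_2},\quad H_1^k:=k+1,\quad H_2^k:=1,
\]
with $\alpha=\theta=\gamma=\frac12$ and $x^0=(0,0)$. If $x_2^k=y_k$, then $m_k=0$, $d_1=-\varphi(y_k)/(k+1)$ and $d_2=e^{-y_k}\le1$. At $t=1$, player 1 passes the tests because either $p_1=0$ or $d_1=g_1(x^k)=0$. Player 2 passes them because $p_2=-d_2$ and $e^{-d_2}\le1-d_2/2$. By induction, $x_2^k=y_k$ for all $k$. Thus $d^k\to0$ and $m_k=0$, but $g_1(x^k)=1$ for all even $k$.
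\end{example}

The second example shows that item (ii) already fails when $\gamma\lambda_{max}=1$.

\begin{example}\label{ex:par}\rm
The function $h(t):=(1+t)e^{-t}$ decreases strictly from $1$ to $2/e$ on $[0,1]$. Take
\[
f_1:=x_1e^{x_2},\quad f_2:=-x_2,\quad H_1^k:=h(2^{-k}),\quad H_2^k:=1,
\]
with $\gamma=1$ and $\theta=\frac12$. Assumption \ref{as:H} holds with $\lambda_{min}=2/e$ and $\lambda_{max}=1$. We have $d_2=-p_2=1$, $d_1=-(1+t)e^{x_2^k}/H_1^k$ and $p_1=e^{x_2^k+t}$. The only test that can fail is \eqref{length} for player 1, which reads $h(2^{-k})\le h(t)$. Hence $t^k=2^{-k}$. It follows that $\{x_2^k\}$ converges, that $\{d_1^k\}$ is bounded, and so that $\{x^k\}$ converges. Yet $g_1$ and $g_2$ vanish nowhere.
\end{example}

After their theorem, the authors of \cite{bhk} ask whether the step-sizes always stay away from zero. Their Example 4.3 uses a coupling term in $x_1x_2^2$ to make a single step arbitrarily short. The same term can stall a whole run, so that ``or'' cannot be replaced by ``and'' in item (ii).

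\begin{example}\label{ex:one}\rm
Take $f_1:=x_1x_2^2$, $f_2:=x_2$, $H_1^k=H_2^k=1$, $x^0=(0,\frac13)$ and any $\gamma,\theta\in(0,1)$. The run is infinite by Proposition \ref{prop}, and $d_2=-1$ in every trial. Since the step-sizes are powers of $2$, the number $v:=x_2^k$ is never a dyadic rational, so $p_1=(v-t)^2>0$. If $v>0$, then $d_1=v(2t-v)$, and \eqref{angle} forces $t^k\le v/2$. By induction, $0<x_2^k\le\frac13$ for all $k$. Consequently $\sum_kt^k\le\frac13$ and $|d_1^k|\le\frac19$, so $\{x^k\}$ converges. Its limit is not stationary for player 2, since $g_2\equiv1$.
\end{example}

\section{Final remarks}\label{sec:final}

The convergence theorem of \cite{bhk} follows from the fact that system \eqref{system} decouples at $t=0$. The argument is local to a subsequence: the proof of item (ii) applies unchanged whenever $x^k\to x^*$ and $x^{k+1}-x^k\to0$ along some infinite set of indices.

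Being based on compactness, our proof gives no explicit step-size threshold. The theorem does not need one, but the estimates of \cite{bhk} remain useful for counting backtracking steps. Finally, Example \ref{ex:one} shows that a guarantee of stationarity for both players requires either further hypotheses, such as those of \cite[Proposition 4.1]{bhk}, or a change in the algorithm.

\end{document}
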